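\documentclass[letterpaper,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bth}{{\bar\theta}}
\newcommand{\cen}[1]{#1_\eps^{\mathrm c}}
\newcommand{\pet}[1]{#1_\eps^{\mathrm p}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

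\title{An Elementary Proof of the Afterimage Principle\\ for Linear Conic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A first-order method for linear conic programming can take short steps while it is
still far from every solution. The afterimage principle of Kang and Yang locates such
states in three situations: face selection, H\"older sensitivity, and escape to the
horizon. We prove all three theorems, with the same rates, from the triangle inequality
and compactness. The proof uses no monotone operator theory and no theorem on set
convergence. It needs only that the iteration map be continuous in the state and
Lipschitz in the data, and one scaling argument verifies this for ADMM, sGS-ADMM, and
PDHG together. The maps need not be averaged, and the selected set need not be a face.
\end{abstract}

\section{Introduction}

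Let $\cX,\cY$ be finite-dimensional Euclidean spaces, and let $\cK\subseteq\cX$ be a
closed convex cone with dual $\cK^*$. A linear map $\cA:\cX\to\cY$ and vectors
$b\in\cY$, $c\in\cX$ define the linear conic programs
\begin{align}
  \min_x\ \ip{c}{x} &\quad\text{subject to } \cA x=b,\ x\in\cK, \tag{P}\\
  \max_{y,s}\ \ip{b}{y} &\quad\text{subject to } \cA^*y+s=c,\ s\in\cK^*. \tag{D}
\end{align}
Three common solvers are the alternating direction method of multipliers (ADMM), its
symmetric Gauss--Seidel variant (sGS-ADMM), and the primal--dual hybrid gradient method
(PDHG). Each iterates a map $T_\theta:\cH\to\cH$ that depends on $\theta=(\cA,b,c)$ and
whose fixed points encode the Karush--Kuhn--Tucker (KKT) points.

\paragraph{From dynamics to distances.}
Kang and Yang~\cite{KY} call a region of $\cH$ \emph{slow} if the step
$\norm{T_\theta z-z}$ there is a vanishing fraction of the distance from $z$ to
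$\Fix T_\theta$. Their main result, the \emph{afterimage principle}, obtains slow
regions for one problem from the fixed points or the drift of a nearby problem. It is
stated as three theorems \cite[Theorems 2.9--2.11]{KY} about maps that are averaged in
uniformly equivalent metrics. The conclusions, however, involve only one step and one
distance. This suggests a question:
\begin{quote}
  \emph{Can the afterimage principle be proved with no convergence theory for
  $T_\theta$?}
\end{quote}

\paragraph{Motivating example.}
Apply ADMM to
\begin{equation}
  \min_{x\in\R^2}\ 0\quad\text{subject to } \eps x_1+x_2=\eps,\ x\ge0.
  \tag{LP$_\eps$}\label{eq:lp}
\end{equation}
The fixed points form the quadrant $\R_+\times\R_-$ when $\eps=0$, and the segment from
$(0,\eps)$ to $(1,0)$ when $\eps>0$. The state $(2,0)$ is fixed at $\eps=0$, so after
the perturbation it moves by only $O(\eps)$. It is at distance $1$ from the new fixed
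points, and is therefore slow. Nothing about orbits entered this argument. Nor did any
facial structure, since the segments tend to $[0,1]\times\{0\}$, which is not a face of
the quadrant.

\paragraph{Contributions.}
We keep the definitions of~\cite{KY} and its comparison of two residual fields by the
triangle inequality \cite[(11)]{KY}. The three proofs in~\cite{KY}, the only ones we
know, are already short. What we remove is the supporting theory and the auxiliary
constructions (Table~\ref{tab:compare}).

(i) We derive the three theorems by direct substitution into one estimate. No outside
result is needed beyond compactness in finite dimensions.

(ii) We replace the four standing assumptions by one, and verify it for all three
methods at once by homogeneity. The partial superposition theorem
\cite[Theorem 2.2]{KY} follows along the way.

(iii) We obtain more general statements. The step sizes are unrestricted. In face
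selection, the fixed-point sets need not converge. In the H\"older case, a one-sided
bound suffices and both problems may move.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.18\textwidth}p{0.48\textwidth}p{0.27\textwidth}@{}}
\toprule
Step & Ingredients in~\cite{KY} & Ingredient here\\
\midrule
Assumptions, for the three methods
 & Averagedness, metric bounds, perturbation of $\cA^\dagger$, and separate
   term-by-term estimates for ADMM and PDHG
 & One rescaling\\[2pt]
Face selection
 & Uniform convergence of distance functions \cite[Theorem 4.35]{RW}
 & One convergent subsequence\\[2pt]
H\"older sensitivity
 & Auxiliary balls and a two-sided H\"older estimate
 & The witness itself\\[2pt]
Escape
 & A case split and \cite[Proposition 2.7]{KY}, which uses Pazy's convexity
   theorem~\cite{Pazy} and cocoercivity
 & The definition of closure\\
\bottomrule
\end{tabular}
\caption{What each proof needs besides the triangle inequality.}
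\label{tab:compare}
\end{table}

\paragraph{Organization.}
The whole proof is in \S\ref{sec:main}. Two examples follow in \S\ref{sec:ex}, and
\S\ref{sec:concl} discusses the scope of the argument. Earlier work is credited in
\S\ref{app:related}.

\section{Afterimage Slow Regions from One Estimate}\label{sec:main}

\subsection{Assumptions and notation}\label{sec:ass}

\paragraph{Notation.}
The state space $\cH$ is finite-dimensional and Euclidean. Operators carry the
Hilbert--Schmidt norm, and products carry the Euclidean product norm. We write $\Pi_C$
for the projection onto a closed convex set $C$, and
$\dist(C,C'):=\inf\{\norm{z-w}:z\in C,\ w\in C'\}$. For surjective $\cA$, put
$\cA^\dagger:=\cA^*(\cA\cA^*)^{-1}$, $P:=\cA^\dagger\cA$ and $P^\perp:=\Id-P$.
Statements indexed by $\eps$ are meant for all small $\eps>0$. The \emph{outer limit}
of sets $C_\eps$ consists of the limits of convergent sequences $w_j\in C_{\eps_j}$
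with $\eps_j\downarrow0$. By definition, it equals the Painlev\'e--Kuratowski limit
whenever the latter exists.

\paragraph{Setup.}
Let $U$ be a compact set of parameters, with a map $T_\theta:\cH\to\cH$ and a
\emph{residual field} $\delta_\theta:=T_\theta-\Id$ for each $\theta\in U$. Take a
\emph{center} family $\cen\theta$ and a \emph{petal} family $\pet\theta$ in $U$, both
tending to $\bth$ as $\eps\downarrow0$. Superscripts $\mathrm c$ and $\mathrm p$ mark
the objects attached to them. The center is required to have fixed points, and we set
\[
  V_\eps:=\Fix\cen T\neq\emptyset,\qquad h_\eps:=\norm{\cen\theta-\pet\theta}\to0 .
\]

\begin{assumption}[One standing assumption]\label{ass}
Each $T_\theta$ is continuous, and there is $L(r)=\ell_0+\ell_1r$, with
$\ell_0,\ell_1\ge0$ independent of $\eps$, such that
\[
  \norm{\cen Tz-\pet Tz}\le L(\norm z)\,h_\eps\qquad\text{for all }z\in\cH .
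\]
\end{assumption}

This contains the setting of \cite[Assumption 2.1]{KY}. There the center has a KKT
point, so part (i) of that assumption gives $V_\eps\ne\emptyset$. Part (ii) gives
continuity, and part (iv) gives $L$. The state-uniform condition \cite[(5)]{KY} lets us
take $L$ constant.

\paragraph{The three methods.}
Fix any $\sigma,\tau,\eta_x,\eta_y>0$. The maps of \cite[Table 1]{KY} are
\begin{align}
  T_\theta z&=z-\cA^\dagger\bigl(\cA\,\Pi_\cK(z)-b\bigr)
     -\tau P^\perp\bigl(\sigma c-\Pi_{\cK^*}(-z)\bigr),\label{eq:admm}\\
  T_\theta(x,y)&=\bigl(x^+,\ y+\eta_y[b-\cA(2x^+-x)]\bigr),\qquad
     x^+:=\Pi_\cK\bigl(x-\eta_x(c-\cA^*y)\bigr).\label{eq:pdhg}
\end{align}
The first acts on $\cX$ and represents both ADMM and sGS-ADMM; it requires $\cA$ to be
surjective throughout $U$. The second acts on $\cX\times\cY$ and is PDHG. Both are
continuous, and the next lemma gives the rest of Assumption~\ref{ass}.

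\begin{lemma}[Scaling]\label{lem:scale}
For each of \eqref{eq:admm} and \eqref{eq:pdhg}, there is $\ell<\infty$ such that
\[
  \norm{T_\theta z-T_{\theta'}z}\le
  \ell\,\bigl(\norm{\theta-\theta'}+\norm z\,\norm{\cA-\cA'}\bigr)
  \qquad\text{for all }\theta,\theta'\in U,\ z\in\cH .
\]
\end{lemma}

\begin{proof}
Write $T_\theta z=\Phi(\cA,u)$ with $u:=(b,c,z)$. Projections onto closed convex cones
are positively homogeneous, so $\Phi(\cA,tu)=t\,\Phi(\cA,u)$ for $t>0$. The map $\Phi$
is composed of smooth maps and projections, so it is locally Lipschitz. It therefore has
a Lipschitz constant $\lambda$ on the compact set of pairs $(\cA,u)$ with $\cA$
occurring in $U$ and $\norm u\le1$. Put $M:=1+\max_U\norm\theta$, $t:=M+\norm z$ and
$u':=(b',c',z)$. Then $\norm u,\norm{u'}\le t$, and
\[
  \norm{T_\theta z-T_{\theta'}z}
  =t\,\norm{\Phi(\cA,u/t)-\Phi(\cA',u'/t)}
  \le\lambda\bigl(t\,\norm{\cA-\cA'}+\norm{\theta-\theta'}\bigr).
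\]
Take $\ell:=\lambda(M+1)$.
\end{proof}

In particular, $L$ can be taken constant when center and petal share the same $\cA$.
The case $\cA=\cA'$ is also the uniform bound in \cite[Theorem 2.2]{KY}. The two
identities in that theorem can be read off the formulas, as in~\cite{KY}. For
$\cA=\cA'$, the difference $T_\theta z-T_{\theta'}z$ equals
$\cA^\dagger(b-b')-\tau\sigma P^\perp(c-c')$ in \eqref{eq:admm}. If also $c=c'$, it
equals $(0,\eta_y(b-b'))$ in \eqref{eq:pdhg}.

\subsection{Afterimage slow region family}

The \emph{forward drift} $v_\theta$ is a point of least norm in the closure of
$\ran\delta_\theta$. In~\cite{KY} this norm is the one in which $T_\theta$ is averaged,
and the point is unique. Here any norm and any choice of minimizer will do. We use only
two facts, both immediate from the definition:
\begin{equation}\label{eq:drift}
  \inf_{z\in\cH}\norm{\delta_\theta(z)-v_\theta}=0,
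  \qquad\qquad v_\theta=0\ \text{ if }\Fix T_\theta\ne\emptyset .
\end{equation}

\begin{definition}[{Afterimage slow region family \cite[Definitions 2.3 and 2.8]{KY}}]
Nonempty sets $\cS_\eps\subset\cH\setminus V_\eps$ form an afterimage slow region (ASR)
family if
\[
  \rho_\eps:=\sup_{z\in\cS_\eps}\frac{\norm{\cen\delta(z)}}{\dist(z,V_\eps)}\to0
  \qquad\text{and}\qquad
  \mu_\eps:=\sup_{z\in\cS_\eps}\norm{\pet\delta(z)-\pet v}\to0 .
\]
\end{definition}

\paragraph{The estimate.}
Assumption~\ref{ass} is in force from now on. For a nonempty set $\cS_\eps$, put
\[
  d_\eps:=\dist(\cS_\eps,V_\eps),\qquad L_\eps:=\sup_{z\in\cS_\eps}L(\norm z).
\]
If $d_\eps>0$, then $\cS_\eps$ misses $V_\eps$, and the identity
$\cen\delta=\pet v+(\pet\delta-\pet v)+(\cen T-\pet T)$ gives
\begin{equation}\label{eq:key}
  \rho_\eps\le\frac{\norm{\pet v}+\mu_\eps+L_\eps h_\eps}{d_\eps}.
\end{equation}
If moreover $\cS_\eps\subset\Fix\pet T$, then $\pet v=0$ by \eqref{eq:drift}, and so
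\begin{equation}\label{eq:exact}
  \mu_\eps=0,\qquad \rho_\eps\le L_\eps h_\eps/d_\eps .
\end{equation}
Each of the three cases now comes down to a lower bound on $d_\eps$.

\begin{theorem}[Face selection cases]\label{thm:face}
Let $\pet\theta\equiv\bth$, and let $F$ be any set containing the outer limit of
$V_\eps$. If $\cS\subset\Fix T_\bth$ is nonempty and bounded with $\dist(\cS,F)>0$,
then $\cS_\eps\equiv\cS$ is an ASR family with $\rho_\eps=O(h_\eps)$.
\end{theorem}

\begin{proof}
Suppose $\liminf d_\eps=0$. Then there are $\eps_j\downarrow0$, $z_j\in\cS$ and
$w_j\in V_{\eps_j}$ with $\norm{z_j-w_j}\to0$. Since $\cS$ is bounded, $z_j$ and $w_j$
have a common limit along a subsequence. This limit lies in $F$, contradicting
$\dist(\cS,F)>0$. Hence $\liminf d_\eps>0$. As $L_\eps$ is a finite constant,
\eqref{eq:exact} gives the claim.
\end{proof}

Theorem 2.9 of~\cite{KY} is the case in which $V_\eps$ converges to a proper face $F$
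of $\Fix T_\bth$.

\begin{theorem}[H\"older sensitivity cases]\label{thm:holder}
Let $\gamma\in(0,1)$, $a>0$ and $h_\eps>0$. Let $\cS_\eps\subset\Fix\pet T$ be nonempty
sets with $\dist(\cS_\eps,V_\eps)\ge a\,h_\eps^\gamma$. Suppose that they are uniformly
bounded, or that $L$ is constant. Then they form an ASR family with
$\rho_\eps=O(h_\eps^{1-\gamma})$.
\end{theorem}

\begin{proof}
In both cases $L_\eps=O(1)$, and \eqref{eq:exact} gives $\mu_\eps=0$ and
$\rho_\eps\le L_\eps h_\eps^{1-\gamma}/a$.
\end{proof}

Theorem 2.10 of~\cite{KY} takes $\cen\theta\equiv\bth$ and witnesses
$z_\eps\in\Fix\pet T$ with $\dist(z_\eps,V_\eps)=\Theta(h_\eps^\gamma)$, and asserts
that some ASR family has this rate. The choice $\cS_\eps:=\{z_\eps\}$ proves it,
including its clause on unbounded witnesses.

\begin{theorem}[Escape-to-horizon cases]\label{thm:escape}
Let $\pet\theta\equiv\bth$ and $D_\eps:=\dist(0,V_\eps)\to\infty$. Let $\gamma\in(0,1)$
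and $0\le\nu_\eps\to0$, and put
$g(D):=\min_{\norm z\le D}\norm{\delta_\bth(z)-v_\bth}$. Then
\[
  \cS_\eps:=\bigl\{z:\ \norm z\le D_\eps^\gamma,\ \
  \norm{\delta_\bth(z)-v_\bth}\le g(D_\eps^\gamma)+\nu_\eps\bigr\}
\]
is an ASR family with $\rho_\eps=O(D_\eps^{-1}+D_\eps^{\gamma-1}h_\eps)$.
\end{theorem}

\begin{proof}
The minimum defining $g$ is attained by continuity, so $\cS_\eps\ne\emptyset$. As
$D\to\infty$, $g(D)$ decreases to the infimum in \eqref{eq:drift}, which is $0$. Hence
$\mu_\eps\le g(D_\eps^\gamma)+\nu_\eps\to0$. Finally
$d_\eps\ge D_\eps-D_\eps^\gamma\ge D_\eps/2$, so \eqref{eq:key} gives
\[
  \rho_\eps\le2\bigl(\norm{v_\bth}+\mu_\eps+\ell_0h_\eps\bigr)D_\eps^{-1}
  +2\ell_1D_\eps^{\gamma-1}h_\eps .\qedhere
\]
\end{proof}

This is Theorem 2.11 of~\cite{KY}, with the same region and the same rate. It makes no
difference to the proof whether the limit problem is solvable or whether its drift is
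attained.

\section{Afterimage Examples}\label{sec:ex}

Neither region below is covered by \cite[Theorems 2.9--2.11]{KY}. We compute fixed
points from KKT points $(x,y,s)$: they are $x-\sigma s$ for ADMM and $(x,y)$ for PDHG
(\S\ref{app:fom}).

\begin{example}[Motivating example, without a limit set]
Replace the right-hand side of \eqref{eq:lp} by $\eps t_\eps$, with arbitrary
$t_\eps\in[1,2]$. This is the center, and the petal is the problem at $\eps=0$. For
$\eps>0$, complementarity forces $y=0$ and $s=0$. Thus $V_\eps$ is the segment from
$(0,\eps t_\eps)$ to $(t_\eps,0)$. These segments need not converge, but their outer
limit lies in $F:=[0,2]\times\{0\}$. Theorem~\ref{thm:face} applies to
$\cS:=[3,4]\times\{0\}$ and gives $\rho_\eps=O(\eps)$. This order is exact. At
$(p,0)\in\cS$ the step has length $\eps(p-t_\eps)/\sqrt{1+\eps^2}$ and the distance to
$V_\eps$ is $p-t_\eps$, so $\rho_\eps=\eps/\sqrt{1+\eps^2}$.
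\end{example}

\begin{example}[Center and petal both escape]
This is the second region of \cite[Example 3.4]{KY}, where it is treated by a separate
computation. Use PDHG with $\cK=\R^2_+$, $\cA=[-1\ \ \eps]$ and $c=(0,1)$. For $b>0$,
the only fixed point is $(0,b/\eps,1/\eps)$. Give the center $b=1$ and the petal
$b=1-\xi_\eps$, where $0<\xi_\eps\to0$, and let $\cS_\eps:=\Fix\pet T$. Then
$h_\eps=\xi_\eps$ and $d_\eps=\xi_\eps/\eps$. The two problems share $\cA$, so we may
take $L\equiv\ell$, and \eqref{eq:exact} gives an ASR family with
$\rho_\eps\le\ell\eps$.
\end{example}

\section{Conclusion}\label{sec:concl}

The three afterimage theorems follow from Lipschitz dependence on the data and a gap
between two sets. For conic splitting methods, the Lipschitz dependence follows from
homogeneity. The argument has two limitations. First, the constant in
Lemma~\ref{lem:scale} comes from compactness, whereas the longer computation
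in~\cite{KY} gives an explicit modulus for PDHG. None of the three theorems uses its
value. Second, converting a small $\rho_\eps$ into a long plateau of an orbit
\cite[Proposition 2.4]{KY} is a separate statement, and its proof does use
nonexpansiveness.

\section*{AI use statement}
This note was written by a large language model.

\appendix
\section{Appendix}

\subsection{Related Work}\label{app:related}

\paragraph{Slow regions.}
The framework, the three cases and their rates are due to Kang and Yang~\cite{KY}. Our
estimate \eqref{eq:key} is their inequality (11) combined with the two bounds stated
after it. In the opposite direction, Kang~\cite{Kang} proves error bounds around the
whole fixed-point set for a class of degenerate semidefinite programs.

\paragraph{Stability of solution sets.}
It is classical that an error bound which is uniform in a parameter keeps solution sets
from jumping. One evaluates the residual of one problem at a solution of the other. See
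Robinson~\cite{Rob}, the proof of \cite[Theorem 3.3]{GM}, and, for contractions,
Lim~\cite{Lim}. Inequality \eqref{eq:exact} is that argument read in reverse.

\paragraph{Splitting methods.}
Rescaling to the unit ball is a standard device, and homogeneity plays a different role
in the convergence analysis of~\cite{SCS}. In \S\ref{app:fom}, the ADMM state and
metric are taken from~\cite{KY}, as is the observation that sGS-ADMM has the same map.
The case $\tau=1$ is Douglas--Rachford splitting~\cite{EB}. The PDHG identity is the
proximal point interpretation of He and Yuan~\cite{HY}; see also~\cite{LY}.

\subsection{Additional material for \S\ref{sec:ass}}\label{app:fom}

Nothing here is used to prove Theorems~\ref{thm:face}--\ref{thm:escape}. For
completeness, we derive \eqref{eq:admm}, identify the fixed points of both maps, and
check the remaining entries of \cite[Table 1]{KY}.

Call $(x,s)$ \emph{complementary} if $x\in\cK$, $s\in\cK^*$ and $\ip xs=0$. A KKT point
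is a triple $(x,y,s)$ with $(x,s)$ complementary, $\cA x=b$ and $\cA^*y+s=c$. Moreau's
theorem~\cite{Moreau} states that each $w\in\cX$ equals $x-s$ for exactly one
complementary pair, namely $x=\Pi_\cK(w)$ and $s=\Pi_{\cK^*}(-w)$.

Let $\Delta$ denote the difference of a quantity at two states. Two complementary pairs
satisfy $\ip{\Delta x}{\Delta s}=-\ip x{s'}-\ip{x'}s\le0$. The map $T=\Id+\delta$ is
$\alpha$-averaged in the metric $G\succ0$ when $\Id+\delta/\alpha$ is nonexpansive in
that metric. Expanding the square, this means
\begin{equation}\label{eq:avg}
  \ip{G\Delta\delta}{\Delta\delta}\le2\alpha\,\ip{-G\Delta\delta}{\Delta z}.
\end{equation}

\paragraph{ADMM and sGS-ADMM case.}
Both methods compute
\begin{gather*}
  \hat y=(\cA\cA^*)^{-1}\bigl[\sigma^{-1}b-\cA(\sigma^{-1}x^k+s^k-c)\bigr],\qquad
  s^{k+1}=\Pi_{\cK^*}(c-\cA^*\hat y-\sigma^{-1}x^k),\\
  x^{k+1}=x^k+\tau\sigma(\cA^*y^{k+1}+s^{k+1}-c).
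\end{gather*}
ADMM takes $y^{k+1}=\hat y$, while sGS-ADMM recomputes it with $s^{k+1}$ in place of
$s^k$. Define
\[
  z^k:=x^k+\sigma(\cA^*\hat y-c)=P^\perp(x^k-\sigma c)+\cA^\dagger b-\sigma Ps^k,
\]
and write $z^k=x-\sigma s$ with $(x,s)$ complementary. Then $s^{k+1}=s$. Since
$P^\perp\cA^*=0$, the choice of $y^{k+1}$ does not affect $z^{k+1}$, and
\[
  P(z^{k+1}-z^k)=\cA^\dagger b-Px,\qquad
  P^\perp(z^{k+1}-z^k)=\tau\sigma P^\perp(s-c).
\]
This is \eqref{eq:admm}. With $G:=P+\tau^{-1}P^\perp$, whose eigenvalues lie in
$\{1,\tau^{-1}\}$, it reads
\[
  -G\delta_\theta(x-\sigma s)=\cA^\dagger(\cA x-b)+\sigma P^\perp(c-s).
\]
The two terms are orthogonal. Their sum therefore vanishes exactly when $\cA x=b$ and
$c-s\in\ran\cA^*$, that is, at KKT points. Next, put
$q:=-G\Delta\delta=P\Delta x-\sigma P^\perp\Delta s$. Then
\[
  \ip q{\Delta z}=\norm q^2-\sigma\ip{\Delta x}{\Delta s}\ge\norm q^2
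  \ge\min\{1,\tau^{-1}\}\,\ip{G\Delta\delta}{\Delta\delta}.
\]
So \eqref{eq:avg} holds with $\alpha=\max\{1,\tau\}/2$, which is less than $1$ when
$\tau<2$.

\paragraph{PDHG case.}
Let $z^+=(x^+,y^+):=T_\theta z$, and write $x-\eta_x(c-\cA^*y)=x^+-\eta_xs$ with
$(x^+,s)$ complementary. Substitution gives
\[
  -G\delta_\theta(z)=\bigl(c-s-\cA^*y^+,\ \cA x^+-b\bigr),\qquad
  G:=\begin{bmatrix}\eta_x^{-1}\Id&\cA^*\\ \cA&\eta_y^{-1}\Id\end{bmatrix}.
\]
A fixed point thus yields a KKT point. Conversely, at a KKT point Moreau's theorem
gives $x^+=x$, and then $y^+=y$.

Suppose now that $\gamma_U:=\sup_U\sqrt{\eta_x\eta_y}\,\norm\cA_{\mathrm{op}}<1$. Then
$2|\ip{\cA x}y|\le\gamma_U(\norm x^2/\eta_x+\norm y^2/\eta_y)$, so the eigenvalues of
$G$ lie between $(1-\gamma_U)/\max\{\eta_x,\eta_y\}$ and
$(1+\gamma_U)/\min\{\eta_x,\eta_y\}$. The terms involving $\cA$ cancel in
\[
  \ip{-G\Delta\delta}{\Delta z+\Delta\delta}
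  =\ip{-G\Delta\delta}{\Delta z^+}=-\ip{\Delta s}{\Delta x^+}\ge0,
\]
which is \eqref{eq:avg} with $\alpha=1/2$.

\end{document}
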